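# A Short Convergence Proof for the Distributed Sub-gradient Method under Markovian Mobility

Claude

*Autonomous unpublished manuscript*

**Abstract:** Masiero and Neglia studied the distributed sub-gradient method when contacts between nodes are driven by an irreducible stationary Markov chain with finitely or countably many states. We derive both the exponential convergence of the averaging and the optimality of the limit from one elementary inequality. We keep their hypotheses on the method: bounded sub-gradients, doubly stochastic weights with diagonal and non-zero entries bounded below, and step-sizes that are square summable but not summable. Two of their claims are false as stated, and we give counterexamples and corrected statements. First, the constant in the exponential bound must in general depend on the starting time; sub-exponential growth is enough. Second, the estimates may diverge when the chain is infinite. They converge almost surely to a common minimizer if the time to connect the network has finite mean, as it does for every finite chain, or if the step-sizes are $O(1/k)$.

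**Key-words:** delay tolerant networks, distributed optimization, consensus, sub-gradient, Markov chains

## 1 Introduction

In [1], Masiero and Neglia bring the distributed sub-gradient method of Nedić and Ozdaglar [2] to Delay Tolerant Networks (DTNs). The analysis in [2] needs bounded intercommunication times, and that of Lobel and Ozdaglar [3] needs independent contacts. Mobile nodes usually offer neither. The main result of [1, Section 4] therefore lets a Markov chain drive the contacts. It has two parts: products of the weight matrices converge exponentially fast (Proposition 3 there), and consequently all the estimates converge to an optimal point.

Our aim is a simpler proof of both parts. We show that any interval of time in which the network is jointly connected acts like a single step of the centralized sub-gradient method, up to an error quadratic in the total step-size spent. The constants do not depend on the length of the interval. With zero objective functions, this inequality gives the exponential rate. Summed over consecutive intervals, it gives optimality, without any estimate on matrix products.

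The literal statements of [1] cannot be proved, because they are false. Theorem 1 below keeps the whole mobility model for the exponential rate, with a constant that depends on the starting time. For optimality, it covers all finite chains with all admissible step-sizes, and all countable chains with step-sizes $O(1/k)$. It also covers countable chains with all admissible step-sizes under a first moment condition, which no lower moment can replace. We do not treat the asynchronous updates of [1, Section 5].

Section 2 recalls the method and the earlier proofs. Section 3 gives the mobility model, the two counterexamples and the theorem, which is proved in Section 4. Section 5 concludes, and Appendix A verifies the second counterexample.

## 2 Overview of the Method and of Earlier Proofs

There are $M\ge 2$ nodes, and node $i$ knows only its own convex function $f_i:\mathbb R^N\to\mathbb R$.

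**Problem 1** (Global optimization). *Find a minimizer of $f=\sum_{i=1}^M f_i$.*

We assume that one exists and write $f^*$ for the minimum value. From arbitrary initial points $\mathbf x^i(1)$, the nodes iterate

$$\mathbf x^i(k+1)=\sum_{j=1}^M a_{ij}(k)\,\mathbf x^j(k)-\gamma(k)\,\mathbf d^i(k), \tag{1}$$

where $\mathbf d^i(k)$ is any sub-gradient of $f_i$ at $\mathbf x^i(k)$. The conditions on the method are the following.

1. The step-sizes $\gamma(k)>0$ are deterministic, with $\sum_k\gamma(k)=\infty$ and $\sum_k\gamma(k)^2<\infty$.
2. Every sub-gradient of every $f_i$ has Euclidean norm at most $L$. In particular, $f_i$ is $L$-Lipschitz.
3. Each matrix $\mathbf A(k)=[a_{ij}(k)]$ is doubly stochastic.
4. For some fixed $\eta\in(0,1]$, all diagonal entries and all non-zero entries of $\mathbf A(k)$ are at least $\eta$.

These are the conditions of [1], except that we do not require symmetry. We write $\mathbf A_{(s)}^{(k)}=\mathbf A(k)\cdots\mathbf A(s)$ and $\mathbf J=\frac1M\mathbf 1\mathbf 1^T$. The norm $\|\cdot\|_{\max}$ is the largest absolute entry of a matrix, and it is at most the operator norm $\|\cdot\|_2$.

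The earlier proofs known to us proceed in four stages:

- bound $\mathbf A_{(s)}^{(k)}-\mathbf J$ geometrically;
- unroll (1) in terms of these products;
- estimate the resulting convolutions, to control the distance of each node from the network average;
- analyze that average as a perturbed sub-gradient method.

This is the plan of [1, 2, 3]; see [4] for a survey. In [1], the first stage alone uses the consensus theorems of [5], mixing of Markov chains, a windowing lemma and coefficients of ergodicity.

The closest later result we know is by Aghajan and Touri [6]. They treat dependent weights that need only be column-stochastic in conditional expectation. They assume conditional connectivity within a fixed horizon and some regularity of the step-sizes. This covers finite chains but not general countable ones. Their proof also goes through products, with second moment and martingale estimates. Lobel, Ozdaglar and Feijer [7] follow the product approach for links that depend on the estimates. Unbounded gaps in communication are studied for other algorithms in [8, 9].

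Our argument builds on two known ideas. The first is due to Nedić, Olshevsky, Ozdaglar and Tsitsiklis [10, Lemmas 1, 4 and 5]. For pure averaging, they bound the loss of variance by looking at the first communication across a gap in the values. The contraction (7) below is a cruder form of their bound; see also [11]. The second is to treat many small steps as one, as Nedić and Bertsekas do for incremental methods [12].

We apply the gap argument directly to (1), using squared distances to an arbitrary point. The loss caused by averaging then pays for the error caused by disagreement, and the four stages reduce to one inequality.

## 3 Markovian Mobility: Model, Examples and Result

**Assumption 1** (Mobility model). *We have $\mathbf A(k)=g(\Phi_k)$ for some function $g$, where $\Phi$ is an irreducible stationary Markov chain on a finite or countable set $S$. The matrix $\mathrm E[\mathbf A(k)]$ is irreducible.*

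This is the model of [1], expressed through the weights instead of the contacts. The aperiodicity assumed there will not be needed.

Call an interval of slots $[s,r)=\{s,\dots,r-1\}$ *connected* if the edges $\{i,j\}$ with $a_{ij}(k)>0$ for some $k\in[s,r)$ form a connected graph on the $M$ nodes. Define the *connection time*

$$T(k)=\min\{m\ge1:\ [k,k+m)\text{ is connected}\}.$$

The sequence $T(k)$ is stationary, and we write $T$ for $T(1)$.

The graph of $\mathrm E[\mathbf A(k)]$ has a spanning tree, and each edge of this tree is present in some state of the chain. An irreducible stationary chain is recurrent, so it visits all these states, and $T<\infty$ almost surely (a.s.). If $S$ is finite, the time to visit all states has finite mean, so $\mathrm E[T]<\infty$.

Two examples with $M=2$ show what can be expected. In both, $\mathbf A(k)=\mathbf J$ when the nodes meet and $\mathbf A(k)=\mathbf I$ otherwise, and all the hypotheses of [1] hold.

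**Example 1** (No bound uniform in the starting time). Proposition 3 of [1] asserts that, a.s., $\|\mathbf A_{(s)}^{(k)}-\mathbf J\|_{\max}\le C\beta^{k-s}$ with $\beta<1$. Its proof claims that $C$ is independent of $s$. Let a fair coin decide in each slot whether the nodes meet. Almost surely there are arbitrarily long runs without a meeting. Over such a run, $\|\mathbf A_{(s)}^{(k)}-\mathbf J\|_{\max}=1/2$, so no such $C$ and $\beta$ exist.

**Example 2** (Divergence for a countable chain). Let $f_1(x)=|x|+2x$ and $f_2(x)=|x|-2x$, so that $0$ is the unique minimizer of $f$. Fix $1<a<2$ and $1/2<\alpha<1/a$. Let the intermeeting times be independent copies of an integer $\ell$ with $\mathrm P(\ell\ge n)=n^{-a}$, and take $\gamma(k)=k^{-\alpha}$. Then the distance between the two estimates is a.s. unbounded, although $\mathrm E[T^q]<\infty$ for every $0<q<a-1$. Appendix A has the proof.

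**Theorem 1.** *Let Assumption 1 and conditions 3 and 4 hold.*

*(a) There is a deterministic $\beta\in(0,1)$ such that, a.s., for every $\varepsilon>0$ there is a finite $C$, depending on $\varepsilon$ and on the sample path, with*

$$\big\|\mathbf A_{(s)}^{(k)}-\mathbf J\big\|_{\max}\le C e^{\varepsilon s}\beta^{k-s}\qquad\text{for all }k\ge s\ge1 .$$

*(b) Let conditions 1 and 2 hold as well, together with at least one of the following:*

- *(i) $\mathrm E[T]<\infty$, which is automatic when $S$ is finite;*
- *(ii) $\sup_k k\gamma(k)<\infty$.*

*Then, a.s., the estimates $\mathbf x^1(k),\dots,\mathbf x^M(k)$ all converge to the same minimizer of $f$, which may be random.*

Example 1 shows that the factor $e^{\varepsilon s}$ cannot be removed. Example 2, with $a$ close to $2$, shows that no moment of order less than one is enough in (i).

## 4 Convergence under the General Mobility Model

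We begin with the inequality, which is deterministic. For $\mathbf z\in\mathbb R^N$, set

$$V_{\mathbf z}(k)=\sum_{i=1}^M\|\mathbf x^i(k)-\mathbf z\|^2,\qquad c=\frac{\eta}{16M^2},\qquad K=\Big(1+\frac{4M^2}{c}\Big)L^2 .$$

**Lemma 1** (One connected interval, one step). *Let conditions 2–4 hold, let the step-sizes be positive, and let $[s,r)$ be connected. Put $\Gamma=\sum_{k=s}^{r-1}\gamma(k)$, and let $\Delta$ be the diameter of the set $\{\mathbf x^i(k):1\le i\le M,\ s\le k\le r\}$. Then, for every $\mathbf z\in\mathbb R^N$ and every node $m$,*

$$V_{\mathbf z}(r)+c\Delta^2+2\sum_{k=s}^{r-1}\gamma(k)\big[f(\mathbf x^m(k))-f(\mathbf z)\big]\ \le\ V_{\mathbf z}(s)+K\Gamma^2 . \tag{2}$$

*Proof.* Define

$$w(k)=\sum_{i,j}a_{ij}(k)\,\|\mathbf x^j(k)-\mathbf x^i(k+1)\|^2,\qquad W=\sum_{k=s}^{r-1}w(k).$$

Expand $\|\mathbf x^j(k)-\mathbf z\|^2$ around $\mathbf x^i(k+1)$, multiply by $a_{ij}(k)$, and sum over $i$ and $j$. Double stochasticity and (1) give the identity

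$$V_{\mathbf z}(k)=V_{\mathbf z}(k+1)+w(k)+2\gamma(k)\sum_i\langle\mathbf d^i(k),\mathbf x^i(k+1)-\mathbf z\rangle . \tag{3}$$

By the sub-gradient inequality and condition 2,

$$\langle\mathbf d^i(k),\mathbf x^i(k+1)-\mathbf z\rangle\ \ge\ f_i(\mathbf x^i(k))-f_i(\mathbf z)-L\Delta\ \ge\ f_i(\mathbf x^m(k))-f_i(\mathbf z)-2L\Delta .$$

Summing (3) over the interval, we obtain

$$V_{\mathbf z}(r)+W+2\sum_{k=s}^{r-1}\gamma(k)\big[f(\mathbf x^m(k))-f(\mathbf z)\big]\le V_{\mathbf z}(s)+4ML\Gamma\Delta . \tag{4}$$

It remains to bound $\Delta$ in terms of $W$. Averaging does not increase the largest distance to a convex set, and the sub-gradient step in slot $k$ increases it by at most $L\gamma(k)$. Hence:

> As long as a group of nodes has given no weight to outsiders since time $s$, its estimates stay within $L\Gamma$ of the convex hull of its estimates at time $s$.

Let $\delta$ be the diameter of the estimates at time $s$. Taking the group of all nodes gives $\Delta\le\delta+2L\Gamma$.

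Suppose $\delta>0$, and project the estimates at time $s$ onto the line through two of them at distance $\delta$. Two consecutive projections are at least $\delta/(M-1)$ apart. This gap splits the nodes into two non-empty groups whose convex hulls at time $s$ are at least $\delta/(M-1)$ apart.

Since $[s,r)$ is connected, it has a first slot $k$ in which $a_{ij}(k)>0$ for some $i$ and $j$ in different groups. The observation above applies to both groups up to time $k$. Moreover, $a_{ii}(k)$ and $a_{ij}(k)$ are both at least $\eta$. Therefore

$$\frac{\delta}{M-1}-2L\Gamma\ \le\ \|\mathbf x^i(k)-\mathbf x^j(k)\|\ \le\ \|\mathbf x^i(k)-\mathbf x^i(k+1)\|+\|\mathbf x^j(k)-\mathbf x^i(k+1)\|\ \le\ 2\sqrt{W/\eta}.$$

Thus $\Delta\le 2M\big(L\Gamma+\sqrt{W/\eta}\big)$, which also holds when $\delta=0$. Squaring gives

$$W\ge 2c\Delta^2-L^2\Gamma^2 . \tag{5}$$

Insert (5) and $4ML\Gamma\Delta\le c\Delta^2+4M^2L^2\Gamma^2/c$ into (4) to obtain (2). $\square$

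From ergodic theory we need only Birkhoff's theorem, in the following form [13, Chapter 6]. If $\Phi$ is an irreducible stationary chain and $Y(t)=F(\Phi_t,\Phi_{t+1},\dots)$ is integrable, then $\frac1n\sum_{t\le n}Y(t)\to\mathrm E[Y(1)]$ a.s.

Fix $h$ such that $p=\mathrm P(T\le h)>0$. Call $t$ *good* if $T(t)\le h$, and let $R(n)$ be the number of good $t\le n$. Then

$$R(n)/n\to p\qquad\text{and}\qquad T(k)/k\to0\qquad\text{a.s.} \tag{6}$$

The first limit is Birkhoff's theorem. It implies that, for every $\theta>0$ and all large $k$, the interval $(k,(1+\theta)k]$ contains a good time. Hence $T(k)\le\theta k+h$, which gives the second limit.

*Proof of Theorem 1(a).* Consider (1) with $N=1$ and all $f_i=0$, so that $L=K=0$. Take $\mathbf z=0$, and start at time $s$ from a vector $\mathbf v\in\mathbb R^M$ with zero sum. Multiplication by $\mathbf A(k)$ preserves the zero sum and, by (3), does not increase the norm.

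Since $\Delta\ge\max_i|v_i|\ge\|\mathbf v\|/\sqrt M$, Lemma 1 gives

$$\big\|\mathbf A_{(s)}^{(r-1)}\mathbf v\big\|\le\rho\,\|\mathbf v\|\quad\text{whenever $[s,r)$ is connected},\qquad \rho=\sqrt{1-c/M}. \tag{7}$$

The slots $s,\dots,k$ contain at least $R(k)-R(s)-h$ intervals $[t,t+h)$ with $t$ good. Some residue class of $t$ modulo $h$ accounts for at least a fraction $1/h$ of them, and the intervals in one class are disjoint. The matrix $\mathbf A_{(s)}^{(k)}-\mathbf J$ annihilates $\mathbf 1$ and agrees with $\mathbf A_{(s)}^{(k)}$ on zero-sum vectors. Hence

$$\big\|\mathbf A_{(s)}^{(k)}-\mathbf J\big\|_2\le\rho^{(R(k)-R(s)-h)/h}. \tag{8}$$

By (6), a.s. for every $\theta\in(0,p/2]$ there is a finite $C_\theta$ with $|R(n)-pn|\le\theta n+C_\theta$ for all $n$. Then

$$R(k)-R(s)\ge\tfrac p2(k-s)-2\theta s-2C_\theta .$$

Take $\beta=\rho^{p/(2h)}$, and choose $\theta$ so small that $\rho^{-2\theta/h}\le e^{\varepsilon}$. $\square$

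We turn to optimality, first along a fixed sample path.

**Proposition 1** (Pathwise convergence). *Let conditions 1–4 hold. Suppose that $1=t_1<t_2<\cdots$, that every interval $I_n=[t_n,t_{n+1})$ is connected, and that the sums $\Gamma_n=\sum_{k\in I_n}\gamma(k)$ satisfy $\sum_n\Gamma_n^2<\infty$. Then all the estimates converge to the same minimizer of $f$.*

*Proof.* This is the classical quasi-Fejér argument. Apply (2) to $I_n$, with $m=1$ and $\mathbf z$ any minimizer, and let $\Delta_n$ be the corresponding diameter. Every term on the left is non-negative. Thus $V_{\mathbf z}(t_n)+K\sum_{l\ge n}\Gamma_l^2$ is non-increasing, so $V_{\mathbf z}(t_n)$ converges. Summing over $n$ also gives

$$\sum_n\Delta_n^2<\infty,\qquad \sum_k\gamma(k)\big[f(\mathbf x^1(k))-f^*\big]<\infty .$$

In particular, $\Delta_n\to0$ and the estimates are bounded. Since $\sum_k\gamma(k)=\infty$, we have $\liminf_k f(\mathbf x^1(k))=f^*$. So a subsequence of $\mathbf x^1(k)$ converges to a minimizer $\mathbf x^*$.

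Because $\Delta_n\to0$, a subsequence of $V_{\mathbf x^*}(t_n)$ tends to zero. The whole sequence converges, so its limit is zero. Using $\Delta_n\to0$ once more, we get $\mathbf x^i(k)\to\mathbf x^*$ for every $i$. $\square$

*Proof of Theorem 1(b).* Set $t_1=1$ and $t_{n+1}=t_n+T(t_n)$. By Proposition 1, it suffices to show that $\sum_n\Gamma_n^2<\infty$ a.s.

If $k\in I_n$, then $[t_n,k+T(k))$ is connected, so $t_{n+1}\le k+T(k)$. Expanding the square therefore gives

$$\Gamma_n^2\le2\sum_{k\in I_n}\ \sum_{l=0}^{T(k)-1}\gamma(k)\gamma(k+l). \tag{9}$$

In case (i), stationarity and the Cauchy–Schwarz inequality yield

$$\mathrm E\Big[\sum_n\Gamma_n^2\Big]\le2\sum_{l\ge0}\mathrm P(T>l)\sum_k\gamma(k)\gamma(k+l)\le2\,\mathrm E[T]\sum_k\gamma(k)^2<\infty .$$

In case (ii), let $\gamma(k)\le b/k$. Then (9) gives $\sum_n\Gamma_n^2\le2b^2\sum_kT(k)/k^2$. We truncate this series as in Kolmogorov's proof of the strong law. By (6), a.s. $T(k)\le k$ for all large $k$, and

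$$\mathrm E\Big[\sum_k\frac{T(k)\,\mathbf 1\{T(k)\le k\}}{k^2}\Big]=\mathrm E\Big[T\sum_{k\ge T}\frac1{k^2}\Big]\le2 .$$

So the series is a.s. finite. $\square$

**Remark 1** (When the uniform bound holds). The factor $e^{\varepsilon s}$ can be removed exactly when $T$ is a.s. bounded by a constant. If $T\le h$ a.s., then $R(n)=n$, and (8) is already uniform in $s$. Otherwise, Birkhoff's theorem gives, a.s., disconnected intervals of every length. The product over such an interval has a zero entry, so its distance from $\mathbf J$ in $\|\cdot\|_{\max}$ is at least $1/M$.

**Remark 2** (Constant step-size). Let Assumption 1 and conditions 2–4 hold, with $\mathrm E[T]<\infty$ and $\gamma(k)=\gamma>0$. Summing (2) over $I_1,\dots,I_n$ at a minimizer $\mathbf z$ and using (9), we get

$$2\gamma\sum_{t<t_{n+1}}\big[f(\mathbf x^m(t))-f^*\big]\le V_{\mathbf z}(1)+2K\gamma^2\sum_{t<t_{n+1}}T(t).$$

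By (6), $t_{n+1}/t_n\to1$. Birkhoff's theorem and convexity then give, for every node $m$,

$$\limsup_{k\to\infty}f\Big(\frac1k\sum_{t\le k}\mathbf x^m(t)\Big)\le f^*+K\gamma\,\mathrm E[T]\qquad\text{a.s.}$$

## 5 Conclusion

Inequality (2) yields both the exponential rate of the averaging and, under (i) or (ii), the optimality of the limit. For finite chains, the proof of optimality consists of Lemma 1, Proposition 1 and one expectation, and uses no ergodic theorem.

For DTNs with heavy-tailed intermeeting times, the choice of step-size matters. The sequence $1/k$ works for every chain allowed by Assumption 1, while a more slowly decreasing square summable sequence may fail.

## A Verification of Example 2

Let $\Phi$ take values in $\{0,1,2,\dots\}$. From a state $j\ge1$ it moves to $j-1$. From $0$ it jumps to $\ell-1$, where $\ell$ is drawn afresh with $\mathrm P(\ell\ge n)=n^{-a}$ for $n\ge1$. The nodes meet in slot $k$ exactly when $\Phi_k=0$.

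Every positive integer is a possible value of $\ell$, so the chain is irreducible and aperiodic. Since $a>1$, the mean $\mu=\mathrm E[\ell]$ is finite. We start the chain from its stationary law $\pi(j)=(j+1)^{-a}/\mu$.

All entries of $\mathrm E[\mathbf A(k)]$ are positive, and conditions 1–4 hold with $L=3$ and any positive $\eta\le1/2$. As $T(k)=\Phi_k+1$, we have $\mathrm E[T^q]<\infty$ exactly when $q<a-1$.

Start both nodes at $0$, and let $u(k)=\mathbf x^2(k)-\mathbf x^1(k)$. The sub-gradients of $f_1$ are at least $1$, and those of $f_2$ are at most $-1$. (Opposing slopes are also used in the constant step-size example of [7].) Hence $u(k+1)\ge2\gamma(k)$ in a slot with a meeting, and $u(k+1)\ge u(k)+2\gamma(k)$ in any other slot.

Let $\tau_1<\tau_2<\cdots$ be the meeting times. The gaps $\ell_n=\tau_{n+1}-\tau_n$ are independent copies of $\ell$, and

$$u(\tau_{n+1})\ge2\sum_{k=\tau_n}^{\tau_{n+1}-1}\gamma(k)\ge2\,\ell_n\,\tau_{n+1}^{-\alpha}.$$

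By the strong law, a.s. $\tau_{n+1}\le2\mu n$ for all large $n$. Also $\mathrm P(\ell_n\ge n^{1/a})\ge2^{-a}/n$, so by the second Borel–Cantelli lemma, a.s. $\ell_n\ge n^{1/a}$ infinitely often. Along these indices, for large $n$,

$$u(\tau_{n+1})\ge2(2\mu)^{-\alpha}\,n^{1/a-\alpha}\to\infty .$$

Thus $\limsup_k u(k)=\infty$ a.s. $\square$
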